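# The Price of Dimensionality Reduction for Adversarially Robust Feature Extractors

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhagoji et al. evaluate a feature extractor by the best adversarial loss of any classifier built on it. Wang and Cullina extend this method to wide layers by projecting the features to $m$ dimensions. Neither work determines how much robustness is lost because of the dimension alone. We answer this question for feature extractors that must serve every downstream task. For $n$-dimensional data with a density and small budgets, every continuous feature extractor of dimension $m$ effectively multiplies the adversary's budget by at least about $n/m$. This holds in every norm, without smoothness assumptions, and after discarding any half of the data. The order $n/m$ is attained for every $\ell_p$ norm with $2\le p\le\infty$.

The lower bound follows from a new geometric inequality. Let $K$ be the unit ball and let $A$ be compact. If $A+\varepsilon K$ has a continuous map to an $m$-dimensional space whose fibers lie in balls of radius $D$, then
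$$\mathrm{vol}(A)\le \Pr[\mathrm{Bin}(n,\varepsilon/D)\le m]\;\mathrm{vol}(A+\varepsilon K).$$
For $\ell_\infty$ the constant is optimal for all parameters. The case $m=0$ is a form of the Brunn–Minkowski inequality, and the case $m=n-1$ is a form of the Lebesgue covering theorem. The proof uses pure free resolutions over polynomial rings.

## 1 Introduction

The optimal adversarial loss of a data distribution is determined by which examples an adversary can make identical (Bhagoji et al., 2021; Dai et al., 2023). Once a feature extractor is fixed, the adversary only has to make their features identical. Bhagoji et al. (2023) use the resulting increase in optimal loss to assign vulnerability to the layers of a network.

Wang and Cullina point out that this method blames only layers that reduce dimension. To compare wide layers, they append a random linear map with $m$ outputs. In their experiments dimension has a large effect, but it does not account for everything they see. Their theory covers linear feature extractors and the $\ell_2$ norm, and they name guarantees for $\ell_\infty$ as a main open direction.

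A basic question lies beneath both works: how much robustness must a feature extractor of dimension $m$ lose, whatever its architecture and training? For a single known task the question is empty, because the features can be the outputs of an optimal classifier. It has content when the features must serve tasks that are not known in advance, as in pre-training.

Topology shows that a continuous map to fewer dimensions has some large fiber. This says little about data, because the fiber can be placed where the data is not. One can cut the input space into tiny cubes, discard thin walls between them, and number the cubes with a single continuous feature. An adversary defeats this construction by pushing typical examples into the walls. We determine how much of the data any construction can keep out of the adversary's reach.

**Contributions.** We prove a sharp volume inequality for sets with a low-dimensional continuous representation (Theorem 2). It holds in every norm and depends on the dimension of the set of features actually produced, so it also covers wide layers that are sparse or of low rank. We construct matching feature extractors, each a wide map followed by a Gaussian projection. Together these results show that dimension $m$ costs a factor of order $n/m$ in adversarial budget (Theorem 7).

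## 2 Related Work

**Robustness of Feature Extractors.** Wang and Cullina show that a random linear projection of the input shrinks the $\ell_2$ collision distance of a fixed pair by about $\sqrt{m/n}$. We consider all pairs in a set of large probability at once, and we optimize over all continuous maps.

**Topological Limits on Representations.** Gromov's waist inequality (2003) gives one fiber with a large neighborhood. Lui et al. (2018) use waist inequalities to bound the precision of dimensionality reduction. Kvalheim & Sontag (2024) show that topological obstructions to autoencoding disappear when a set of small measure is ignored. Our inequality says how large the ignored set must be when the retained examples can be perturbed and the latent space has smaller dimension than the data.

**Partitions and Width.** The case $m=0$ of our inequality is the Brunn–Minkowski bound for padded decompositions; see Naor (2021). Vander Woude et al. (2023) use Brunn–Minkowski to show that, in a partition into small cells, some $\varepsilon$-ball meets many cells. This does not control dimension, since a ball can meet arbitrarily many cells even if no three of them meet at a point. Guth (2017) and Papasoglu (2020) bound Urysohn width from above using volume. We obtain a bound from below. To our knowledge it is new for $1\le m\le n-2$, even in order of magnitude.

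**Algebraic Methods.** Our counting step is modeled on the linear algebra proof of the Sauer–Shelah lemma (Frankl & Pach, 1983). We use the pure resolutions of Eisenbud, Fløystad & Weyman (2011) and Eisenbud & Schreyer (2009). The idea of reading a complex of graded modules as a complex of translated polytopes comes from the coherent–constructible correspondence (Fang et al., 2011), although we need none of its theorems.

## 3 Framework

The example space is $\mathbb R^n$ with an arbitrary norm $\|\cdot\|$ and closed unit ball $K$. We write $|A|$ for Lebesgue measure and
$$B_{n,m}(\lambda)=\sum_{j=0}^m\binom nj\lambda^j(1-\lambda)^{n-j}.$$
Appendix A lists the notation.

### 3.1 Optimal Adversarial Loss

For a distribution $P$ of labeled examples, $\widetilde L^*(\varepsilon,P)$ is the infimum of
$$E_{(x,y)\sim P}\Big[\sup_{\|z-x\|\le\varepsilon}\log\tfrac1{h(z)_y}\Big]$$
over all soft classifiers $h$. Restricting $h$ to classifiers that factor through a feature extractor $f$ gives $\widetilde L^*(\varepsilon,P,f)$. The collision distance is
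$$d_f(x,x')=\inf\{\max(\|z-x\|,\|z'-x'\|):f(z)=f(z')\}.$$

### 3.2 Faithfulness, Resolution and Feature Dimension

Call $f$ **$(\varepsilon,R)$-faithful on $A$** if
$$\widetilde L^*(\varepsilon,P,f)\le \widetilde L^*(R,P)$$
for every finitely supported $P$ with examples in $A$ and any number of classes. Using $f$ is then no worse than raising the adversary's budget from $\varepsilon$ to $R$.

Say that $f$ has **resolution $D$ on $\Omega$** if every fiber of $f|_\Omega$ lies in a closed ball of radius $D$. Equivalently, some decoder $g$, not necessarily continuous, satisfies $\|g(f(z))-z\|\le D$ on $\Omega$.

**Proposition 1.** *If $f$ has resolution $R-\varepsilon$ on $A+\varepsilon K$, then it is $(\varepsilon,R)$-faithful on $A$. If $f$ is $(\varepsilon,R)$-faithful on $A$, then it has resolution $R+\varepsilon$ on $A+\varepsilon K$.*

The proof is in Appendix C.

The **feature dimension** of a continuous $f$ on a compact set $\Omega$ is the covering dimension of $f(\Omega)$. Thus it is at most $m$ when every open cover of $f(\Omega)$ has a finite closed refinement in which no point lies in more than $m+1$ sets. This holds whenever $f(\Omega)$ lies in finitely many affine subspaces of dimension $m$. In particular, it holds in each of these cases:

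- $f$ has $m$ outputs.
- $f$ has any width, but at most $m$ features are nonzero at each point of $\Omega$.
- $f$ is a ReLU network whose Jacobian has rank at most $m$ on each linear region that meets $\Omega$.

## 4 Measuring the Robustness Lost to Dimensionality Reduction

**Theorem 2.** *Let $0\le m<n$ and $0<\varepsilon<D$, and let $A\subset\mathbb R^n$ be compact. Suppose that a continuous $f$ has feature dimension at most $m$ and resolution $D$ on $A+\varepsilon K$. Then*
$$|A|\le B_{n,m}(\varepsilon/D)\,|A+\varepsilon K|.$$
*For the $\ell_\infty$ norm, the constant cannot be lowered for any $n,m,\varepsilon,D$.*

The inequality is proved in Appendix B, and its optimality in Appendix C.

**Discussion** We discretize $A$ and build a linear operator $\partial$ on vector-valued functions on a fine lattice. The operator moves supports by at most $\varepsilon$, and its rank is about $B_{n,m}(\varepsilon/D)$ times its number of columns. If $A$ is too large, a dimension count gives a nonzero $c$ supported on $A$ with $\partial c=0$.

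The operator is also the first map of a complex that is exact for $m+1$ steps inside every ball of radius $D$. A representation of dimension $m$ lets us combine these local statements and conclude that $c=0$. No bound on the derivatives of $f$ enters the argument.

### 4.1 Consequences for Data Distributions

Let $\mu$ have an upper semicontinuous density $\rho$, and set
$$\Gamma=\log\int\sup_{\|v\|\le\varepsilon}\rho(z+v)\,dz .$$
If $\log\rho$ is $L$-Lipschitz, then $\Gamma\le L\varepsilon$. If $\mu$ is uniform on a convex body containing a ball of radius $r$, then $\Gamma\le n\varepsilon/r$.

**Corollary 3.** *Under the hypotheses of Theorem 2, $\mu(A)\le e^{\Gamma}B_{n,m}(\varepsilon/D)$. If $\mu(A)\ge\delta>0$, then*
$$\frac D\varepsilon\ \ge\ \frac{n}{\big(\sqrt m+\sqrt{\Gamma+\log(1/\delta)}\,\big)^2}.\tag{1}$$

*Proof.* Apply Theorem 2 to $A\cap\{\rho\ge s\}$. On the $\varepsilon$-neighborhood of this set, the integrand defining $\Gamma$ is at least $s$. Integrating over $s>0$ gives the first claim. The second follows from the Chernoff bound $B_{n,m}(\lambda)\le\exp(-(\sqrt{n\lambda}-\sqrt m)^2)$ for $n\lambda\ge m$. □

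For example, take $\mu$ uniform on a ball of radius $r$ and $\delta=1/2$. The budget $\varepsilon=rm/n$ already forces $D\ge r/6$. For uniform pixels with $n=3072$, $m=10$ and $\ell_\infty$ budget $1/255$, it forces $D\ge46/255$.

**Colliding adversarial examples** Let $f:\mathbb R^n\to\mathbb R^m$ be continuous, and let $A$ be compact with $\mu(A)>e^\Gamma B_{n,m}\big(\frac{\varepsilon}{2R+2\varepsilon}\big)$. Then $A$ contains a pair with
$$d_f(x,x')\le\varepsilon\quad\text{and}\quad\|x-x'\|>2R.$$
Otherwise every fiber in $A+\varepsilon K$ would have diameter at most $2R+2\varepsilon$, contradicting Corollary 3. Two-class tasks therefore suffice to exhibit the loss, up to a factor of two. This applies to any layer followed by any projection to $m$ dimensions.

### 4.2 Geometric Forms of the Inequality

**Width and mean depth** Suppose that a continuous $f$ has feature dimension at most $m<n$ and resolution $D$ on a compact $\Omega$ of positive volume. Let $Z$ be uniform on $\Omega$. Apply Theorem 2 to $\{x:x+\varepsilon K\subset\Omega\}$ and integrate over $\varepsilon$. Since $\int_0^1B_{n,m}=\frac{m+1}{n+1}$ and $B_{n,m}(1)=0$,
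$$D\ \ge\ \frac{n+1}{m+1}\;E\big[\mathrm{dist}(Z,\mathbb R^n\setminus\Omega)\big].$$
In particular, the right side is a lower bound on the Urysohn $m$-width of $\Omega$.

**A density version of the covering theorem** Take a locally finite closed cover of $\mathbb R^n$ by sets that each lie in a ball of radius $D$. Lebesgue's theorem says that some point lies in $n+1$ of them. The proof of Theorem 2 uses $f$ only to obtain a cover of multiplicity $m+1$ (see Proposition 8). It therefore shows more. For every $m<n$, the $\varepsilon$-neighborhood of the points lying in at least $m+2$ sets has lower density at least $1-B_{n,m}(\varepsilon/D)$.

## 5 Feature Extractors That Attain the Bound

The constructions work for every probability distribution $\mu$. Proofs are in Appendix C. The first is a continuous version of bit-depth reduction (Xu et al., 2018).

**Proposition 4.** *For $\ell_\infty$, let $0\le m<n$, $0<\varepsilon<D$ and $\eta>0$. There are a continuous $f$ and a compact $A$ with $\mu(A)\ge B_{n,m}(\varepsilon/D)-\eta$ such that, on $A+\varepsilon K$, the map $f$ has resolution $D$ and takes values in finitely many affine subspaces of dimension $m$.*

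The second applies random ball carving (Charikar et al., 1998) to a hierarchy of coordinate blocks. A block passes control to its two halves when the input is near the boundary of a cell.

**Proposition 5.** *For $\ell_p$ with $2\le p<\infty$, let $1\le k\le n$ and $D=2^{11}\varepsilon n/k$. There are a continuous $f$ and a compact $A$ with $\mu(A)\ge1-4^{-k}$ such that, on $A+\varepsilon K$, the map $f$ has resolution $D$ and at most $18k$ nonzero features at each point.*

A random projection turns these wide maps into narrow ones.

**Proposition 6.** *If $Y$ lies in finitely many affine subspaces of dimension $k$, then a Gaussian linear map with at least $2k+1$ outputs is almost surely injective on $Y$.*

*Proof.* The set $Y-Y$ lies in finitely many linear subspaces of dimension at most $2k+1$. The map is almost surely injective on each. □

### 5.1 The Price of Dimension

Let $\mathrm{price}_\varepsilon(m)$ be the infimum of $R/\varepsilon$ over those $R\ge\varepsilon$ for which some continuous $f:\mathbb R^n\to\mathbb R^m$ is $(\varepsilon,R)$-faithful on a compact set of $\mu$-probability at least $1/2$.

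**Theorem 7.** *Let $\mu$ be any distribution with a density, and let $1\le m<n$.*

1. *In every norm, $\mathrm{price}_\varepsilon(m)\ge \frac{n}{(\sqrt m+1)^2}-1$ for all sufficiently small $\varepsilon$.*
2. *For $\ell_\infty$ and $m\ge3$, $\mathrm{price}_\varepsilon(m)\le\frac{2n}{m-2}+1$ for all $\varepsilon$.*
3. *For $\ell_p$ with $2\le p\le\infty$, $\mathrm{price}_\varepsilon(m)\le Cn/m$ for all $\varepsilon$, where $C$ is an absolute constant.*

*If $f$ may have any width but must have feature dimension at most $m$ on the perturbed set, then part 1 is unchanged and the bound in part 2 improves to $\frac nm+1$.*

## 6 Conclusion

Reducing $n$-dimensional data to $m$ continuous features multiplies the adversary's budget by a factor of order at least $n/m$, and for $\ell_2$ and $\ell_\infty$ no more is necessary. For $\ell_\infty$ and feature dimension $m$, the factor is $(1+o(1))\,n/m$ when $1\ll m\ll n$. This gives a baseline for layer-by-layer analysis. Loss up to the baseline cannot be removed by training without raising the feature dimension.

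### 6.1 Limitations and Future Work

When $m$ counts outputs, our $\ell_\infty$ bounds differ asymptotically by a factor of two. We do not know whether the order $n/m$ is attained in every norm. The constructions use exact real features, and finite precision may cost more.

The lower bound concerns features that serve all tasks, and it says nothing about a layer of feature dimension $n$. For data supported on a subspace, it should be applied inside that subspace, with $n$ replaced by its dimension and the resolution doubled.

## References

A. N. Bhagoji, D. Cullina, V. Sehwag, and P. Mittal. Lower bounds on cross-entropy loss in the presence of test-time adversaries. *ICML*, 2021.

A. N. Bhagoji, D. Cullina, and B. Y. Zhao. A theoretical perspective on the robustness of feature extractors. *Second Workshop on New Frontiers in Adversarial Machine Learning*, 2023.

R. Bott and L. W. Tu. *Differential Forms in Algebraic Topology*. Springer, 1982.

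M. Charikar, C. Chekuri, A. Goel, S. Guha, and S. Plotkin. Approximating a finite metric by a small number of tree metrics. *FOCS*, 1998.

S. Dai, W. Ding, A. N. Bhagoji, D. Cullina, H. Zheng, B. Zhao, and P. Mittal. Characterizing the optimal 0-1 loss for multi-class classification with a test-time attacker. *NeurIPS*, 2023.

D. Eisenbud, G. Fløystad, and J. Weyman. The existence of equivariant pure free resolutions. *Annales de l'Institut Fourier*, 61, 2011.

D. Eisenbud and F.-O. Schreyer. Betti numbers of graded modules and cohomology of vector bundles. *Journal of the AMS*, 22, 2009.

B. Fang, C.-C. M. Liu, D. Treumann, and E. Zaslow. A categorification of Morelli's theorem. *Inventiones Mathematicae*, 186, 2011.

P. Frankl and J. Pach. On the number of sets in a null $t$-design. *European Journal of Combinatorics*, 4, 1983.

M. Gromov. Isoperimetry of waists and concentration of maps. *GAFA*, 13, 2003.

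L. Guth. Volumes of balls in Riemannian manifolds and Uryson width. *Journal of Topology and Analysis*, 9, 2017.

J. Herzog and M. Kühl. On the Betti numbers of finite pure and linear resolutions. *Communications in Algebra*, 12, 1984.

M. Hochster. Rings of invariants of tori, Cohen–Macaulay rings generated by monomials, and polytopes. *Annals of Mathematics*, 96, 1972.

R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34, 1980.

M. D. Kvalheim and E. D. Sontag. Why should autoencoders work? *TMLR*, 2024.

K. Y. C. Lui, G. W. Ding, R. Huang, and R. J. McCann. Dimensionality reduction has quantifiable imperfections: Two geometric bounds. *NeurIPS*, 2018.

A. Naor. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523, 2021.

P. Papasoglu. Uryson width and volume. *GAFA*, 30, 2020.

J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran. Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837, 2023.

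Y. Wang and D. Cullina. Evaluating the adversarial robustness of CNNs layer by layer. OpenReview, id 2Gx9KzsaYB.

W. Xu, D. Evans, and Y. Qi. Feature squeezing: Detecting adversarial examples in deep neural networks. *NDSS*, 2018.

## A Symbol Description

| Symbol | Description |
|---|---|
| $n$, $m$ | Input dimension and feature dimension |
| $K$, $\varepsilon$ | Unit ball and adversarial budget |
| $A$ | Set of retained examples |
| $D$, $R$ | Resolution and equivalent input-space budget |
| $B_{n,m}(\lambda)$ | $\Pr[\mathrm{Bin}(n,\lambda)\le m]$ |
| $Q$ | Lattice polytope approximating a multiple of $K$ |
| $(C^j,\partial)$ | Complex of vectors of Laurent polynomials |
| $W^j(y,t)$ | Elements of $C^j$ supported in $y+(t-r_j)Q$ |

## B Analysis of the Volume Inequality

Throughout, $Q$ is an origin-symmetric polytope with vertices in $\mathbb Z^n$ that contains $[-1,1]^n$. Let $\mathcal R=\mathbb R[\mathbb Z^n]$ be the ring of Laurent polynomials. The support of a vector in $\mathcal R^b$ is the set of exponents that appear in it.

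We state three propositions, deduce the inequality, and then prove them.

**Proposition 8 (Smoothing).** *Under the hypotheses of Theorem 2, for every $D'>D$ there is a smooth $q:\mathbb R^n\to\mathbb R^n$ with $\|q(z)-z\|\le D'$ everywhere and $\operatorname{rank}\nabla q\le m$ on $A+\varepsilon K$.*

**Proposition 9 (A locally exact complex).** *Let $m<E<N$ be integers. Put $r_0=E$ and $r_j=m+1-j$ for $1\le j\le m+1$. There is a complex of nonzero free $\mathcal R$-modules*
$$C^0\xrightarrow{\partial}C^1\xrightarrow{\partial}\cdots\xrightarrow{\partial}C^{m+1},\qquad C^j=\mathcal R^{b_j},$$
*with the following properties. For $y\in\mathbb R^n$ and $t\ge E$, let $W^j(y,t)$ be the space of elements of $C^j$ supported in $y+(t-r_j)Q$, and let $W^{-1}(y,t)=0$.*

*(a) The entries of $\partial:C^j\to C^{j+1}$ are supported in $(r_j-r_{j+1})Q$.*

*(b) For $y\in\mathbb Z^n$ and integers $E\le t<N$, the complex $W^\bullet(y,t)$ is exact in degrees $0,\dots,m$.*

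*(c) The matrix $\partial:C^0\to C^1$ has rank $\theta b_0$ over the fraction field of $\mathcal R$, where $\theta\to B_{n,m}(\lambda)$ as $N\to\infty$ with $E/N\to\lambda\in(0,1)$.*

**Proposition 10 (Vanishing).** *Take the complex of Proposition 9 and an integer $M\ge E$ with $N\ge M+3m+4$. Let $X\subset\mathbb Z^n$ be finite. Suppose that a smooth $q:\mathbb R^n\to\mathbb R^n$ satisfies $q(z)-z\in MQ$ everywhere and $\operatorname{rank}\nabla q\le m$ on $X+(E+1)Q$. If $c\in C^0$ is supported in $X$ and $\partial c=0$, then $c=0$.*

### B.1 Proof of the inequality in Theorem 2

Write $\Omega=A+\varepsilon K$ and fix $\eta>0$. Choose a symmetric rational polytope $K_0$ with $K_0\subset K\subset(1+\eta)K_0$. Choose an integer $u$ such that $Q=uK_0$ has integer vertices and contains $[-1,1]^n$. Take $q$ from Proposition 8 with $D'=(1+\eta)D$.

For large $s$, set
$$E=\lfloor s\varepsilon\rfloor-1,\qquad M=\lceil s(1+\eta)^2D\rceil,\qquad N=M+3m+4.$$
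For $\tau\in[0,1)^n$, set
$$X=(suA+\tau)\cap\mathbb Z^n,\qquad X^+=(su\Omega+\tau)\cap\mathbb Z^n.$$
Then $X+(E+1)Q\subset su\Omega+\tau$. Conjugating $q$ by $z\mapsto suz+\tau$ gives a map that satisfies the hypotheses of Proposition 10.

Choose $\theta b_0$ rows of $\partial:C^0\to C^1$ that span its row space over the fraction field. Send each $c$ supported in $X$ to the corresponding $\theta b_0$ coordinates of $\partial c$. By (a), these coordinates are supported in $X^+$. If they all vanish, then $\partial c=0$, so $c=0$ by Proposition 10. This real linear map is therefore injective, and
$$b_0\,\#X\le\theta b_0\,\#X^+.$$

The number $\theta$ does not depend on $\tau$. Integrating over $\tau$ gives $|A|\le\theta|\Omega|$. Now let $s\to\infty$, apply (c), and let $\eta\to0$. □

### B.2 Proof of Proposition 8

Each fiber of $f|_\Omega$ lies in an open ball $O$ of radius $D'$. The sets $f(\Omega)\setminus f(\Omega\setminus O)$ form an open cover of $f(\Omega)$. Take a finite closed refinement of multiplicity at most $m+1$ and pull it back to $\Omega$.

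This gives compact sets $G_i$ that cover $\Omega$, such that any $m+2$ of them have empty intersection and each lies in an open ball of radius $D'$ with some center $y_i$. By compactness, sufficiently small open neighborhoods $U_i\supset G_i$ keep both properties.

Choose smooth $\phi_i\ge0$ supported in $U_i$, with $\sum_i\phi_i\le1$ everywhere and $\sum_i\phi_i=1$ near $\Omega$. Put
$$q(z)=z+\sum_i\phi_i(z)(y_i-z).$$
Then $\|q(z)-z\|\le D'$. Near any point of $\Omega$, the map $q$ takes values in the affine hull of at most $m+1$ of the $y_i$. Its rank there is at most $m$. □

### B.3 Proof of Proposition 9

We use two published results.

**Pure resolutions** (Eisenbud & Schreyer, 2009, Theorem 0.1). Let $S$ be a polynomial ring in $n+1$ variables over a field. For any integers $d_0<\dots<d_{n+1}$, some nonzero graded $S$-module of finite length has a free resolution
$$0\to F_{n+1}\to\cdots\to F_0,\qquad F_i=S(-d_i)^{\beta_i}.$$
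By Herzog & Kühl (1984), $\beta_i=\kappa\prod_{l\ne i}|d_l-d_i|^{-1}$ for some $\kappa>0$.

**Hochster's theorem** (1972). The semigroup algebra of the lattice points in a rational polyhedral cone is Cohen–Macaulay.

Let $T=\bigoplus_{t\ge0}T_t$, where $T_t\subset\mathcal R$ consists of the Laurent polynomials supported in $tQ$. This is the semigroup algebra of the cone over $Q$, so it is Cohen–Macaulay of dimension $n+1$.

Every monomial of $T$ has a power that is a product of vertex monomials from $T_1$. Hence $T$ is finite over the subalgebra generated by $T_1$. Since $\mathbb R$ is infinite, $T$ has a homogeneous system of parameters in $T_1$. These parameters generate a polynomial ring $S$ in $n+1$ variables, and the Cohen–Macaulay property makes $T$ a free $S$-module.

Take a pure resolution over $S$ with
$$(d_0,\dots,d_{n+1})=(0,1,\dots,m,\ E,\ N,N+1,\dots,N+n-m-1).$$
Note that $r_j=d_{m+1-j}$. Put $b_j=\beta_{m+1-j}$. Let $\partial:C^j\to C^{j+1}$ be the matrix of $F_{m+1-j}\to F_{m-j}$, with its entries read as Laurent polynomials. These entries lie in $T_{r_j-r_{j+1}}$, which gives (a).

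Since $T$ is free, $F_\bullet\otimes_ST$ is exact at every index $i\ge1$. Its part of degree $t$ has terms $(T_{t-d_i})^{\beta_i}$. For $t<N$ the terms with $i\ge m+2$ vanish, and the remaining terms are the spaces $W^j(0,t)$. This gives (b) for $y=0$. Multiplying by a monomial gives it for every $y\in\mathbb Z^n$.

For (c), the minors of $F_{m+1}\to F_m$ are homogeneous, and each $T_t$ embeds in $\mathcal R$. So the matrix has the same rank over $\mathcal R$ as over $S$. The resolved module has rank zero, so this rank is $\sum_{i=0}^m(-1)^{m-i}\beta_i$. Put
$$G(x)=\prod_{l=0}^{n-m-1}(N+l-x),\qquad H(x)=\frac1{(E-x)G(x)}.$$
The Herzog–Kühl formula gives
$$\beta_i=\frac{\kappa H(i)}{i!\,(m-i)!}\quad(i\le m),\qquad b_0=\frac{\kappa}{E(E-1)\cdots(E-m)\,G(E)}.$$
The alternating sum is $\kappa$ times an $m$-th divided difference of $H$. Hence, for some $\xi\in[0,m]$,
$$\theta=E(E-1)\cdots(E-m)\,G(E)\,\frac{H^{(m)}(\xi)}{m!}.$$

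Near $x=0$, the function $N^{n-m+1}H(Nx)$ converges with all its derivatives to $(\lambda-x)^{-1}(1-x)^{-(n-m)}$. Writing $[x^m]$ for the Taylor coefficient, we get
$$\theta\to\lambda^{m+1}(1-\lambda)^{n-m}\,[x^m]\frac1{(\lambda-x)(1-x)^{n-m}}=(1-\lambda)^{n-m}\sum_{j=0}^m\binom{n-m-1+j}{j}\lambda^j.$$
In independent trials with success probability $\lambda$, this is the probability that at most $m$ successes precede the $(n-m)$-th failure. That happens exactly when the first $n$ trials contain at most $m$ successes. The limit is therefore $B_{n,m}(\lambda)$. □

### B.4 Proof of Proposition 10

**Step 1: chains built from $c$.** Let $\Pi_x$ denote projection onto the terms with exponent $x$. For a sequence $\mathbf x=(x_0,\dots,x_j)$ of lattice points with $j\le m+1$, put
$$w(\mathbf x)=\Pi_{x_j}\partial\,\Pi_{x_{j-1}}\cdots\partial\,\Pi_{x_0}c\ \in C^j .$$
Only finitely many of these are nonzero. Let $\sigma(\mathbf x)$ be the affine simplex in $\mathbb R^{n+1}$ with ordered vertices $(x_0,r_0),\dots,(x_j,r_j)$, and put
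$$\zeta_j=\sum_{\mathbf x}\sigma(\mathbf x)\otimes w(\mathbf x).$$

Writing $\mathrm{bd}$ for the simplicial boundary, we claim that
$$\mathrm{bd}\,\zeta_{j+1}=(-1)^{j+1}(1\otimes\partial)\zeta_j.\tag{2}$$
Consider the faces that omit vertex $i$, and sum over $x_i$. This replaces $\Pi_{x_i}$ by the identity. For $i=0$ the result vanishes because $\partial c=0$. For $0<i\le j$ it vanishes because $\partial\partial=0$. For $i=j+1$ it is the right side of (2).

If $w(\mathbf x)\ne0$, then $x_0\in X$, and every $(x,r)\in\sigma(\mathbf x)$ satisfies $r_j\le r\le E$ and
$$x-x_0\in(E-r)Q,\qquad x_j-x\in(r-r_j)Q.\tag{3}$$
Indeed, these conditions are convex in $(x,r)$, and by (a) they hold at the vertices.

**Step 2: transferring differential forms.** Let $\Theta$ be a smooth $n$-form on $\mathbb R^n$, supported in $Q$, with integral one. Put
$$\Phi(x,r,z)=z+\tfrac rM\,(q(z)-z)-x .$$
For a smooth form $\omega$ on $\mathbb R^n$, define a form of the same degree in the variables $(x,r)$ by integration along the fiber:
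$$\mathcal T\omega=\int_{z\in\mathbb R^n}q^*\omega\wedge\Phi^*\Theta .$$

The integrand has compact support in $z$, locally uniformly in $(x,r)$, and $\Theta$ is closed. Integration along the fiber commutes with the exterior derivative (Bott & Tu, 1982, §6), so $\mathrm d\mathcal T=\mathcal T\mathrm d$. Each map $\Phi(x,r,\cdot)$ is at bounded distance from the identity, so it is proper of degree one. Hence $\mathcal T1=1$.

Suppose that $w(\mathbf x)\neq0$ and $(x,r)\in\sigma(\mathbf x)$. Only points $z$ with $\Phi(x,r,z)\in Q$ contribute to $\mathcal T\omega$ at $(x,r)$. For these,
$$z-x\in(r+1)Q,\qquad x-q(z)=(1-\tfrac rM)(z-q(z))-\Phi\in(M-r+1)Q.$$
Combining this with (3) gives
$$z\in X+(E+1)Q,\qquad w(\mathbf x)\in W^j(q(z),M+1).\tag{4}$$

For a linear map $\alpha:w\mapsto\alpha[w]$ from $C^j$ to smooth $j$-forms on $\mathbb R^n$, define
$$I_j(\alpha)=\sum_{\mathbf x}\int_{\sigma(\mathbf x)}\mathcal T\big(\alpha[w(\mathbf x)]\big).$$
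It has four properties.

(i) If $\ell$ is a linear functional on $C^0$, viewed as taking values in constant functions, then $I_0(\ell)=\ell(c)$. This uses $\mathcal T1=1$.

(ii) If $\gamma$ maps $C^{j+1}$ linearly to $j$-forms, then $I_{j+1}(\mathrm d\gamma)=(-1)^{j+1}I_j(\gamma\circ\partial)$. This is Stokes' theorem combined with (2).

(iii) $I_{m+1}$ is identically zero. By (4), $q$ has rank at most $m$ at every contributing $z$, so $q^*$ kills all $(m+1)$-forms there.

(iv) If $\alpha[w]$ vanishes at $y$ whenever $w\in W^j(y,M+1)$, then $I_j(\alpha)=0$. This also follows from (4).

**Step 3: using local exactness.** Fix a linear functional $\ell$ on $C^0$, and let $t_j=M+1+3(m+1-j)$. For $j=0,\dots,m+1$ we construct a linear map $\alpha_j$ from $C^j$ to closed $j$-forms such that $I_j(\alpha_j)=\pm\ell(c)$ and
$$\alpha_j[\partial w'](y)=0\quad\text{whenever }w'\in W^{j-1}(y,t_j-1).\tag{5}$$
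Start with $\alpha_0=\ell$.

Suppose that $\alpha_j$ is given, with $j\le m$. Let $(\psi_v)_{v\in\mathbb Z^n}$ be a smooth partition of unity with $\psi_v$ supported in $v+Q$. For each $v$, choose a linear map $h_v:C^{j+1}\to W^j(v,t_j-2)$ such that $\partial h_v\partial w=\partial w$ for all $w\in W^j(v,t_j-2)$. Define
$$\gamma[\,\cdot\,]=\sum_v\psi_v\,\alpha_j[h_v(\cdot)].$$

Let $w\in W^j(y,t_j-3)$ and suppose that $\psi_v(y)\ne0$. Then $w\in W^j(v,t_j-2)$, and $w-h_v\partial w$ is an element of that space killed by $\partial$. Since $E\le t_j-2<N$, part (b) of Proposition 9 gives
$$w-h_v\partial w=\partial w'\quad\text{for some }w'\in W^{j-1}(v,t_j-2)\subset W^{j-1}(y,t_j-1).$$
By (5), $\alpha_j[h_v\partial w](y)=\alpha_j[w](y)$. Sum over $v$ with the weights $\psi_v(y)$, and use $t_j-3=t_{j+1}$, to get
$$\gamma[\partial w](y)=\alpha_j[w](y)\quad\text{whenever }w\in W^j(y,t_{j+1}).\tag{6}$$

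Put $\alpha_{j+1}=\mathrm d\gamma$. If $w\in W^j(y,t_{j+1}-1)$, then (6) holds at every point of the neighborhood $y+Q$. Differentiating gives $\alpha_{j+1}[\partial w](y)=\mathrm d\alpha_j[w](y)=0$, which is (5) for $j+1$.

Since $t_{j+1}\ge M+1$, equation (6) and property (iv) give $I_j(\gamma\circ\partial)=I_j(\alpha_j)$. By (ii), $I_{j+1}(\alpha_{j+1})=\pm\ell(c)$. This completes the induction.

Finally, (iii) gives $\ell(c)=\pm I_{m+1}(\alpha_{m+1})=0$. Since $\ell$ was arbitrary, $c=0$. □

## C Analysis of the Loss and the Constructions

### C.1 Proof of Proposition 1

Suppose that $g$ is a decoder with error at most $R-\varepsilon$. If $x\in A$ and $\|z-x\|\le\varepsilon$, then $\|g(f(z))-x\|\le R$. So the loss of $h\circ g\circ f$ at budget $\varepsilon$ is at most the loss of $h$ at budget $R$.

Conversely, suppose that $f$ is faithful. Fix a feature vector $y$ and let $A_y=\{x\in A:y\in f(x+\varepsilon K)\}$. Take distinct $x_1,\dots,x_k\in A_y$ with $k\ge2$, and give them distinct labels and equal weights. The adversary can send all of them to $y$, so $\widetilde L^*(\varepsilon,P,f)\ge\log k$.

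If the balls $x_i+RK$ had no common point, consider the classifier that at $z$ is uniform on the labels of the balls containing $z$. Its loss at budget $R$ is at most $\log(k-1)$, which contradicts faithfulness. So every finite subfamily of the balls $x+RK$ with $x\in A_y$ intersects. By compactness, $A_y$ lies in a ball of radius $R$. The fiber of $y$ in $A+\varepsilon K$ lies in $A_y+\varepsilon K$, which proves the claim. □

### C.2 Proof of Proposition 4 and optimality in Theorem 2

Fix $0<\nu<D-\varepsilon$. Let $s:\mathbb R\to\mathbb R$ equal $2Dl$ within distance $D-\nu$ of $2Dl$, for each $l\in\mathbb Z$, and interpolate linearly elsewhere. Then $|s(t)-t|\le D$. For $\tau\in[0,2D)^n$, put
$$f(z)_i=\tau_i+s(z_i-\tau_i).$$
This map has resolution $D$, with the identity as decoder.

Call coordinate $i$ of $x$ *exposed* if $x_i$ is at distance less than $\varepsilon+\nu$ from $\tau_i+D+2D\mathbb Z$. If $x$ has at most $m$ exposed coordinates, then $f(x+\varepsilon K)$ lies in an $m$-dimensional coordinate flat of the grid $\tau+2D\mathbb Z^n$. For uniformly random $\tau$, this happens with probability $B_{n,m}((\varepsilon+\nu)/D)$.

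By Fubini's theorem, for some $\tau$ the set of such $x$ has at least this $\mu$-measure. Take $\nu$ small and let $A$ be a large compact subset. Only finitely many flats meet $f(A+\varepsilon K)$. This proves Proposition 4.

Now take $\mu$ uniform on $[0,L]^n$, with $A$ inside this cube. Then $|A|\ge(B_{n,m}(\varepsilon/D)-\eta)L^n$ and $|A+\varepsilon K|\le(L+2\varepsilon)^n$. Letting $L\to\infty$ and $\eta\to0$ shows that the constant in Theorem 2 is optimal. □

### C.3 Proof of Proposition 5

Fix a compact $A_0$ with $\mu(A_0)\ge1-8^{-k}$.

**Ball carving** In a normed space of dimension $b$, draw centers independently and uniformly from a large ball. Let cell $l$ be the closed ball of radius $\Delta$ about the $l$-th center, minus the earlier balls. Let $\phi_l(z)$ be the distance from $z$ to the complement of cell $l$, and let $\pi=\sup_l\phi_l$. These functions are 1-Lipschitz, and at most one $\phi_l$ is nonzero at each point.

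Given a compact set, take the large ball to contain its $2\Delta$-neighborhood. Almost surely only finitely many cells meet the set. Let $x$ lie in the set and let $t\le\Delta/2$. If the first center within $\Delta+t$ of $x$ is also within $\Delta-t$, then $\pi(x)\ge t$. Thus
$$\Pr[\pi(x)<t]\le1-\Big(\frac{\Delta-t}{\Delta+t}\Big)^b\le\frac{2bt}\Delta.\tag{7}$$

**The features** Split the coordinates into $k$ blocks of nearly equal size, and repeatedly halve each block until singletons remain. This gives a binary forest with $k$ roots. An internal node $v$ at depth $j$ has size $b_v\le2n/(k2^j)$. Put
$$\Delta_v=D(b_v/n)^{1/p},\qquad t_v=\varepsilon(2^j/k)^{1/p}.$$
Since $p\ge2$,
$$\frac{\Delta_v}{b_v}\ge\frac D{2n}(k2^j)^{1-1/p}\ge2^{10}\,t_v.\tag{8}$$

Carve the coordinate space of each internal node independently, with radius $\Delta_v$, for the projection of $A_0+\varepsilon K$. Call the resulting functions $\phi_{v,l}$ and $\pi_v$. For every node, define the gate
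$$\chi_v(z)=\prod_{u\text{ a strict ancestor of }v}\big(t_u-\pi_u(z)\big)_+ .$$
An internal node contributes the features $\chi_v\phi_{v,l}$, for the finitely many relevant cells. A leaf $v=\{i\}$ contributes $\chi_v$ and $\chi_vz_i$.

**Resolution** On each path from a root to a leaf, take the first node that is a leaf or has $\pi_v(z)>0$. Its gate is positive, and it is the first node on the path with a nonzero feature. So it can be identified from $f(z)$. These nodes partition the coordinates.

Such a leaf reveals $z_i$. Such an internal node reveals a cell, and hence its block of $z$ up to error $\Delta_v$. The $p$-th power of the total error is at most $\sum\Delta_v^p\le D^p$.

**Sparsity** Fix $x\in A_0$. Call an internal node *unlucky* if $\pi_v(x)<2t_v$. By (7) and (8), these are independent events of probability at most $2^{-8}$. Call $x$ *bad* if some set of $4k$ internal nodes, closed under taking ancestors, contains at least $2k$ unlucky nodes.

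A breadth-first search describes an ancestor-closed set of $4k$ nodes using $9k$ bits. Hence
$$\Pr[x\text{ is bad}]\le2^{9k}\,2^{4k}\,2^{-16k}=8^{-k}.$$

Suppose that $x$ is not bad and $\|z-x\|_p\le\varepsilon$. The nodes at depth $j$ are disjoint, so at most $k2^{-j}$ of them have their block perturbed by more than $t_v$. Over all depths this gives at most $2k$ nodes. Every other internal node with $\pi_v(z)<t_v$ is unlucky.

Let $U$ be the set of internal nodes $v$ such that $\pi_u(z)<t_u$ for $u=v$ and for all its ancestors. If $U$ had at least $4k$ nodes, an ancestor-closed subset of size $4k$ would make $x$ bad. So $U$ has fewer than $4k$ nodes. A node with a positive gate is a root or a child of a node in $U$, so there are fewer than $9k$ of them. Each has at most two nonzero features.

By Fubini's theorem, for some outcome of the carvings the points of $A_0$ that are not bad have measure at least $(1-8^{-k})^2>1-4^{-k}$. Let $A$ be a large compact subset of them. □

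### C.4 Proof of Theorem 7

For part 1, choose a distribution $\mu'$ with a continuous, compactly supported density, within total variation distance $0.1$ of $\mu$. Its parameter $\Gamma$ tends to zero with $\varepsilon$, so $\Gamma+\log(1/0.4)\le1$ for small $\varepsilon$. If $f$ is $(\varepsilon,R)$-faithful on $A$ and $\mu(A)\ge1/2$, then $\mu'(A)\ge0.4$. Proposition 1 and (1) give
$$\frac{R+\varepsilon}\varepsilon\ge \frac n{(\sqrt m+1)^2}.$$
Only the feature dimension of $f$ was used.

For part 2, the integer $k$ is a median of $\mathrm{Bin}(n,k/n)$ (Kaas & Buhrman, 1980). So for $1\le k<n$ we have $B_{n,k}(\varepsilon/D)>1/2$ whenever $D>\varepsilon n/k$. Propositions 4 and 1 give the bound $n/k+1$ for feature dimension $k$. For $m$ outputs, take $k=\lfloor(m-1)/2\rfloor$ and apply Proposition 6.

For part 3 with $m\ge37$, use part 2 if $p=\infty$. Otherwise, apply Proposition 5 with $k=\lfloor(m-1)/36\rfloor\ge m/72$, followed by Propositions 6 and 1.

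For $m<37$, use a single carving of $\mathbb R^n$ with $\Delta=16n\varepsilon$, for a compact set of probability at least $0.9$. By (7) and Fubini's theorem, some outcome has $\pi\ge2\varepsilon$ on a compact $A$ with $\mu(A)\ge1/2$. On $A+\varepsilon K$, the features $\min(\varepsilon,\phi_l)$ take finitely many values and have resolution $\Delta$. Proposition 6 reduces them to one output, so the price is at most $16n+1$. □
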